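# Stability Is Necessary for Conformalized Multiple Testing after Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

To test a data-dependent subset of unlabeled units, one can pick labeled data for each selected unit, form conformal p-values, and apply the Benjamini-Hochberg (BH) procedure. This is known to control the false discovery rate (FDR) under stability assumptions on the selection rule. We determine exactly when it does. We allow every deterministic, symmetric way of selecting test units and of picking or weighting labeled data according to the test covariates. The usual distribution-free FDR guarantee holds at one level, for all calibration sizes, if and only if the scheme is a *stable stratification*: each selected unit is calibrated within a stratum, and moving it inside that stratum changes neither the selection nor any stratum. Necessity persists, up to null sets, for continuous covariates. It follows that top-K is the only monotone, unit-free threshold rule for which the selective conformal p-values of Wang et al. have this guarantee. For selection at the sample mean, both of their p-value constructions have worst-case FDR one. Moreover, every valid way of picking calibration sets for this rule is powerless under uniform covariates when labeled data are scarce relative to test data.

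## 1 Introduction

Predictive models are often used to search a pool of candidates for those whose unknown responses lie in a target region. The search is frequently restricted to a subgroup defined by the pool itself, such as the patients whose exposure is below average. This restriction changes the distribution of the test statistics.

Wang, Huo, Peng and Zou [19] handle the problem by applying the selection rule to the labeled data as well, and running BH on the resulting selective conformal p-values. Let $S$ be the selected set and $\mathcal U_0$ the set of null test units. Under a stability condition, they give the guarantee

$$\mathrm{FDR}\le \alpha\,\mathbb E\left[\frac{|S\cap\mathcal U_0|}{1\vee|S|}\right]. \tag{1}$$

Under the *global null*, where every unit is null, (1) reads $\mathrm{FDR}\le\alpha\Pr(S\neq\emptyset)$. This is ordinary FDR control if some unit is always selected.

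Stability enters their work as a tool of proof, and their experiments suggest that it may be dispensable. Under selection at the sample mean, BH performs well both with the plain p-values and with an adaptive leave-one-out version. Neither case is settled theoretically [19, Section 3.3 and Appendix D]. We therefore ask the converse question: *for which selection rules, and which ways of choosing calibration data, is (1) true?*

### 1.1 Our contributions

We answer this question for all deterministic, symmetric schemes driven by the test covariates.

- Firstly, we prove that (1) holds exactly for stable stratifications (Theorem 3.2). Unit-specific calibration sets and weights do not enlarge this class, and continuous covariates enlarge it only by null sets (Theorem 3.4).
- Secondly, we show that a valid scheme has no slack. If it is valid for all scores under one covariate law, then its limiting p-values under the global null are exactly independent and uniform (Theorem 3.3).
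- Thirdly, we classify threshold rules. Among monotone location-scale equivariant thresholds, only order statistics are valid for the procedure of [19] (Corollary 3.6).
- Finally, we settle mean selection. The two constructions of [19] have worst-case FDR one (Proposition 4.1), and every valid choice of calibration sets loses its power when labeled data are scarce (Theorem 4.2).

### 1.2 Connections to existing works

**Multiple testing** BH controls the FDR under independence and positive dependence [5, 6]. Conditional calibration [9] modifies it to handle other dependence. The closest negative result we know is due to Lim [15], who shows that BH can exceed its level with covariate-shift weights. That excess comes from calibration noise and vanishes as the labeled set grows, whereas ours remains in the limit. Lim exploits the curvature of Simes' test [16] and places non-null "decoys" at a BH threshold. Our probes in Lemma A.4 are a similar device.

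**Conformal inference** FDR control with conformal p-values was established in [3, 13]. Calibration within strata is Mondrian conformal prediction [18], and kernel weights appear in localized conformal prediction [11]. The sufficiency half of our characterization is the leave-one-out argument of [13, 19], applied within strata. The necessity half is the contribution.

**Selective inference** Invariance conditions on selection rules go back to the simple rules of [7, 4]. In conformal inference, sufficient conditions for error control after selection appear in [1, 10, 19]. Swapping gives selection-conditional validity for very general rules [14, 2]. Jin and Ren [14] also show that conditioning on selection alone need not control the false coverage rate, while conditioning additionally on $|S|$ does. We show that for BH even this is insufficient. Our stability notion resembles the defining property of a stopping set, and converses to the strong Markov property are known for random times [17]. Those converses assume a conditional law, while we assume only an inequality at one level. We know of no earlier necessary and sufficient condition for (1).

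## 2 Methodology

### 2.1 Recap: selective conformal p-values

A unit is a triple $(X,V,H)$. Here $X$ collects the covariates read by the selection step and lies in a Borel subset $\mathcal X$ of a Euclidean space. The score $V$ is real, with small values counting against the null, and $H=0$ marks a null unit. The score may use covariates other than $X$, so the law $P$ of the triple is unrestricted.

The test units $(X_j,V_j,H_j)$, $j\in[m]$, and the labeled units $(X'_i,V'_i,H'_i)$, $i\in[n]$, are i.i.d. from $P$. Write $\mathbf X=(X_1,\dots,X_m)$ and $\mathcal C_0=\{i:H_i'=0\}$.

The SCPV procedure [19, Algorithm 1] starts from a region $A(\mathbf X)\subset\mathcal X$, symmetric in the entries of $\mathbf X$. It selects the test units in this region and ranks each of them among the labeled nulls in the same region.

### 2.2 Calibration schemes

We let each selected unit have its own calibration weights.

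**Definition 2.1** (Calibration scheme). A *scheme* consists of measurable functions $w_j(z;\mathbf x)\ge0$, for $j\in[m]$, $z\in\mathcal X$ and $\mathbf x\in\mathcal X^m$, bounded in $z$ for each $\mathbf x$, such that:

- either $w_j(\cdot\,;\mathbf x)\equiv0$, or $w_j(x_j;\mathbf x)=1$, in which case $j$ is *selected*;
- permuting the entries of $\mathbf x$ permutes the functions $w_j(\cdot\,;\mathbf x)$ in the same way.

Let $S(\mathbf x)$ be the selected set, $K(\mathbf x)=|S(\mathbf x)|$, and $A_j(\mathbf x)=\{z:w_j(z;\mathbf x)>0\}$. A *picking scheme* has all weights in $\{0,1\}$.

The p-values are

$$p_j=\frac{1+\sum_{i\in\mathcal C_0}w_j(X_i';\mathbf X)\mathbb 1\{V_i'\le V_j\}}{1+\sum_{i\in\mathcal C_0}w_j(X_i';\mathbf X)},\qquad j\in S. \tag{2}$$

BH is applied to them with thresholds $\alpha r/K$, $r\in[K]$.

Let $\mathbf x^{j\leftarrow z}$ denote $\mathbf x$ with $x_j$ replaced by $z$. Likewise, $\mathbf x^{J\leftarrow\mathbf z}$ replaces $x_j$ by $z_j$ for all $j\in J$. Definition 2.1 covers the following constructions.

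- **SCPV:** $A_j=A$ for every selected $j$.
- **Swapping:** $A_j=\{z:j\in S(\mathbf x^{j\leftarrow z})\}$. For mean selection, this gives the adaptive p-values of [19].
- **Size-conditional swapping** [14]: the same, with the extra requirement $K(\mathbf x^{j\leftarrow z})=K(\mathbf x)$.
- **Localization:** $w_j(\cdot\,;\mathbf x)$ is a kernel centered at $x_j$.

## 3 Theoretical characterization

**Definition 3.1** (Stable stratification). A picking scheme is a *stable stratification* if, for all $\mathbf x$, all $j\in S(\mathbf x)$ and all $z\in A_j(\mathbf x)$,

$$S(\mathbf x^{j\leftarrow z})=S(\mathbf x)\quad\text{and}\quad A_l(\mathbf x^{j\leftarrow z})=A_l(\mathbf x)\ \text{ for every } l\in S(\mathbf x).$$

The regions of such a scheme are equal or disjoint, which explains the name. Indeed, if $z\in A_j\cap A_l$, move $x_j$ and then $x_l$ to $z$. The regions do not change, and symmetry now gives $A_j=A_l$.

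**Theorem 3.2.** *For every $m$ and every scheme, the following are equivalent.*

*(i) The scheme is a stable stratification.*

*(ii) Guarantee (1) holds for all $P$, all $n$ and all $\alpha\in(0,1)$.*

*(iii) There is an $\alpha\in(0,1)$ such that, for every $P$, guarantee (1) holds for infinitely many $n$.*

*Moreover, there is a finite $n_0(m,\alpha)$ such that any picking scheme satisfying (1) for all $P$, at level $\alpha$ and at a single $n\ge n_0(m,\alpha)$, is a stable stratification.*

Necessity rests on a fact about a single covariate law. Call a scheme *nondegenerate* for a probability measure $\nu$ if, for $\nu^m$-almost every $\mathbf x$, we have $\int w_j(z;\mathbf x)\nu(dz)>0$ for all selected $j$. This excludes calibration sets that remain empty as $n$ grows. It is automatic when $\nu$ has finite support.

Let $Q_j$ be the probability measure proportional to $w_j(z;\mathbf X)P_X(dz)$, and let $F(v\mid x)$ be the null distribution function of $V$ given $X=x$. When $H$ is independent of $X$ and nulls have positive probability, $p_j$ converges as $n\to\infty$ to the *oracle p-value*

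$$p_j^*=\int F(V_j\mid x)\,Q_j(dx). \tag{3}$$

**Theorem 3.3.** *Fix $\alpha\in(0,1)$ and a covariate law for which the scheme is nondegenerate. Suppose that, under each global null with this covariate law, (1) holds for infinitely many $n$. Then, under each such global null with continuous $F(\cdot\mid x)$, the variables $(p_j^*)_{j\in S}$ are independent and uniform given $S$.*

In particular, suppose a scheme is strictly conservative in the limit under one such global null. Then at every level it violates (1) under another one.

The next theorem shows that necessity does not rely on ties or discrete covariates. Let $\mathcal P(\nu)$ be the set of laws whose covariate has a $\nu$-density bounded away from zero and infinity.

**Theorem 3.4.** *Fix $\alpha\in(0,1)$ and a scheme that is nondegenerate for $\nu$. The conclusions below hold for $\nu^{2m}$-almost every $(\mathbf x,\mathbf z)$, with regions compared up to $\nu$-null sets.*

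*(a) Suppose that, under each global null in $\mathcal P(\nu)$, (1) holds for infinitely many $n$. Then:*

- *(a1) each $w_j(\cdot\,;\mathbf x)$ is $\nu$-almost everywhere constant on $A_j(\mathbf x)$;*
- *(a2) if $z_j\in A_j(\mathbf x)$, then $j\in S(\mathbf x^{j\leftarrow z_j})$ and $A_j(\mathbf x^{j\leftarrow z_j})=A_j(\mathbf x)$;*
- *(a3) if $z_j\in A_j(\mathbf x)$ for all $j\in J$, then $K(\mathbf x^{J\leftarrow\mathbf z})=K(\mathbf x)$.*

*(b) Suppose the same under each law in $\mathcal P(\nu)$. If $z_j\in A_j(\mathbf x)$, then replacing $x_j$ by $z_j$ changes neither $S$ nor any region.*

The idea of the proof is as follows. When null scores are continuous and independent of covariates, the oracle procedure attains (1) with equality, whatever the scheme. A valid scheme is therefore at a maximum of the FDR. We perturb the score law in short windows around the BH thresholds. Different calibration distributions cross a threshold at different points of its window, so the perturbations can tell them apart.

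The FDR is a polynomial in the perturbation sizes. Its contribution from $\{K=k\}$ is affine in the perturbation at the lowest threshold $\alpha/k$. Together with maximality, this forces the mixed moments of every order to vanish. Varying the covariate law then turns these moment identities into statements about individual data sets.

### 3.1 Selection by a common region

For SCPV, the global null alone decides validity.

**Corollary 3.5.** *Fix $\alpha\in(0,1)$. SCPV satisfies (1) under all global nulls and for all $n$ if and only if*

$$x_j\in A(\mathbf x),\ z\in A(\mathbf x)\quad\Longrightarrow\quad A(\mathbf x^{j\leftarrow z})=A(\mathbf x). \tag{4}$$

*In that case it satisfies (1) for all $P$, $n$ and $\alpha$.*

Condition (4) concerns every point of the region. The "replace" condition of [19, Definition 3.1] concerns one fixed point, and read literally it does not imply (1). Take $m=1$, with $A(x)=\mathbb R$ for $x<0$ and $A(x)=\emptyset$ otherwise. Replacing a selected point by $-1$ changes nothing. Yet under the global null with $X=V\sim\mathrm{Unif}[-1,1]$, the FDR tends to $\min(\alpha,1/2)$, while the right side of (1) is $\alpha/2$. The top-K result of [19] is unaffected, because top-K satisfies (4).

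This example does satisfy $\mathrm{FDR}\le\alpha$ for every $P$, since it uses the marginal conformal p-value. So the factor $\Pr(S\ne\emptyset)$ cannot be dropped from the characterization.

### 3.2 Threshold selection

Let $\mathcal X=\mathbb R$ and $A(\mathbf x)=(-\infty,\tau(\mathbf x))$, with $\tau$ symmetric. Call $\tau$ *unit-free* if $\tau(a\mathbf x+b)=a\tau(\mathbf x)+b$ for all $a>0$ and $b\in\mathbb R$.

**Corollary 3.6.** *Let $\tau$ be unit-free. If $\tau$ lies strictly between the two values of some two-valued sample, then (4) fails. If $\tau$ is nondecreasing in each entry, then (4) holds if and only if $\tau$ is a fixed order statistic.*

The first statement rules out the mean, interpolated quantiles, and the boundary produced by 2-means clustering of the test data.

### 3.3 Unit-specific calibration

Kernel weights that take a value strictly between zero and one always violate (1), by Theorem 3.2. Swapping can satisfy (1) only if moving a selected unit, while keeping it selected, never changes $S$.

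Size-conditional swapping can also fail. For selection below the mean, take $\mathbf x=(0,0,3)$. Both selected units have the region $(-3,3/2)$, but moving them to $-2$ and $1$ leaves only one unit selected. This contradicts (a3) for a finitely supported $\nu$. Hence (1) fails under some global null, although each p-value is valid conditionally on its selection, on $K$ and on all other test units.

## 4 Case study: mean selection

We now measure the size of the failure and the cost of avoiding it. Mean selection refers to $S(\mathbf x)=\{j:x_j<\bar x\}$, with $m\ge2$.

### 4.1 Worst-case FDR

**Proposition 4.1.** *Fix $\alpha\in(0,1)$. The suprema below are over global nulls in which $X$ has a density and $V$ is a function of $X$.*

*(a) Let $\tau=\sum_i c_ix_{(i)}$ be a convex combination of order statistics with at least two positive coefficients. Then SCPV has $\sup_P\liminf_{n\to\infty}\mathrm{FDR}=1$.*

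*(b) For mean selection with $n=m\to\infty$, BH on the adaptive p-values has $\sup_P\mathrm{FDR}\to1$. With the conditional calibration of [19, Appendix B] in place of BH, $\liminf\sup_P\mathrm{FDR}\ge1/e$.*

The mean rule is presented in [19] as weakly stable, and hence as covered by their Theorem B.1. However, their Definition 3.6 requires that deleting a selected unit preserve the status of *all* test units. For the sample $(0,3,4)$, deleting the selected value $0$ makes $3$ selected. The mean rule thus lies outside that theorem, and part (b) shows that the conclusion fails for it.

### 4.2 Power of valid schemes

**Theorem 4.2.** *Consider a picking scheme for mean selection that is nondegenerate for $\nu=\mathrm{Unif}[0,1]$. Suppose that $\mathrm{FDR}\le\alpha$ for all $n$ under all global nulls in $\mathcal P(\nu)$. Then for every $n$ and every $P$ with $X\sim\nu$,*

$$\Pr(\text{at least one discovery})\le\frac{9\alpha}{1-\alpha}\cdot\frac nm+2e^{-m/72}.$$

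The bound holds however strong the signal is. For comparison, let $H$ be a fair coin independent of $X$, and let every non-null score lie below every null score. SCPV with top-$\lfloor m/2\rfloor$ selection then finds all selected non-nulls with probability tending to one as $n,m\to\infty$, because their common p-value tends to zero. Mean selection chooses almost the same units. Yet if $n=o(m)$, any scheme in Theorem 4.2 finds nothing with probability tending to one.

## 5 Limitations and discussions

Our necessity results concern BH at the nominal level, applied to deterministic schemes that read only the test covariates. They do not cover randomized schemes, lowered levels, or other testing procedures. They also do not cover rules that read the labeled data, such as thresholding at the pooled mean, which is valid by [19]. The constant $n_0(m,\alpha)$ is not explicit. For small $n$, discreteness can protect an unstable scheme, so Theorem 4.2 does not apply to schemes tailored to one small calibration size.

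## A Technical proofs

### A.1 Notation and standard facts

Let $\mathcal G=\{\alpha r/k:1\le r\le k\le m\}$. Its points cut the line into *cells*, each open on the left and closed on the right. Given $S$, the output of BH depends only on the cells containing the p-values.

Let $R$ be the number of rejections, and let $R_j$ be that number after $p_j$ is replaced by zero. Lowering rejected p-values does not change $R$. This gives the standard identity (see, e.g., [8])

$$\frac{\mathbb 1\{j\text{ is rejected}\}}{1\vee R}=\frac{\mathbb 1\{p_j\le\alpha R_j/K\}}{R_j},\qquad j\in S. \tag{5}$$

Fix $\nu$ for which the scheme is nondegenerate. Call a $\nu$-density $f$ *admissible* if it is bounded away from zero and infinity, and let $P_X=f\nu$. For selected $j$, let $W_j(\cdot\,;\mathbf x)$ be $w_j(\cdot\,;\mathbf x)$ normalized to have $\nu$-integral one. Put $W_j=0$ otherwise. Then $W_j$ is a random element of the separable Banach space $L^1(\nu)$, and its definition does not involve $f$. For selected $j$ we write

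$$Q_jg=\frac{\int W_jgf\,d\nu}{\int W_jf\,d\nu},\qquad C_jg=g(X_j)-Q_jg .$$

All test functions $g,h,\Phi$ below are bounded and measurable.

**Fourier uniqueness.** Let $\xi$ be a bounded random variable that vanishes unless $[e]\subset S$. If $\mathbb E[\xi\exp(\mathrm i\sum_{j\le e}Q_jh_j)]=0$ for all $h_1,\dots,h_e$, then $\mathbb E[\xi\,\Phi(W_1,\dots,W_e)]=0$ for all $\Phi$. Indeed, a finite signed measure on $L^1(\nu)^e$ is determined by its characteristic functional, and $W_j$ is a measurable function of the $\nu$-density of $Q_j$.

### A.2 Auxiliary lemmas

**Lemma A.1.** *Suppose $H$ is independent of $X$, $\theta_0=\Pr(H=0)>0$, and almost surely no $p_j^*$ lies in $\mathcal G$. If (1) holds for infinitely many $n$, then the FDR of BH on the oracle p-values satisfies*

$$\mathrm{FDR}^*\le\alpha\theta_0\Pr(S\ne\emptyset). \tag{6}$$

*Proof.* Given the test data, the strong law gives $p_j\to p_j^*$. Hence $p_j$ is eventually in the cell of $p_j^*$, and the FDR converges by bounded convergence. The right side of (1) equals that of (6) for every $n$. □

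A *profile* is a bounded measurable function $b(s,x)$ on $\mathbb R\times\mathcal X$ that is $\frac12$-Lipschitz in $s$ and vanishes for $s$ outside a bounded interval. For selected $j$, let $s_j(b)$ be the unique root of $s+Q_jb(s,\cdot)=0$, and define

$$\delta_j(b)=s_j(b)+b(s_j(b),X_j).$$

**Lemma A.2.** *(a) Let $a_1,\dots,a_d\in\mathcal G$ be distinct, and let $b_1,\dots,b_d$ be profiles. For sufficiently small nonzero $\varepsilon_1,\dots,\varepsilon_d$ of either sign,*

$$F(v\mid x)=v+\sum_{r=1}^d\varepsilon_r\,b_r\!\left(\frac{v-a_r}{\varepsilon_r},x\right),\qquad 0\le v\le1, \tag{7}$$

*is a continuous distribution function. With this null law, $p_j^*\le a_r$ if and only if $V_j\le a_r+\varepsilon_rs_j(b_r)$. For a selected null unit and $a\in\mathcal G$,*

$$\Pr(p_j^*\le a\mid\mathbf X)=a+\sum_r\varepsilon_r\delta_j(b_r)\mathbb 1\{a=a_r\}. \tag{8}$$

*(b) For all $g,h$, the variable $\exp(\mathrm iQ_jh)\,C_jg$ is a uniform limit of complex linear combinations of variables $\delta_j(b)$.*

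*Proof.* (a) For small $\varepsilon_r$, the perturbations are supported in disjoint subintervals of $(0,1)$, each containing just one point of $\mathcal G$. The slope of $F$ thus lies in $[1/2,3/2]$.

Near $a_r$ we have $F(a_r+\varepsilon_rs\mid x)=a_r+\varepsilon_r\{s+b_r(s,x)\}$. The $Q_j$-average of this expression equals $a_r$ exactly at $s=s_j(b_r)$. Strict monotonicity gives the stated equivalence, and evaluating at $x=X_j$ gives (8) at $a_r$. At every other grid point, $F(a\mid x)=a$ for all $x$.

(b) Choose a compactly supported $\chi:\mathbb R\to[0,1]$ that equals one for $|s|\le\|h\|_\infty+1$ and has Lipschitz constant at most $1/(4\|h\|_\infty+4)$. For $\varphi\in\{\cos,\sin\}$ and $|\eta|\|g\|_\infty\le1/4$, the function

$$b_\eta(s,x)=\chi(s)\{h(x)+\eta\varphi(s)g(x)\}$$

is a profile. Its root $s$ lies where $\chi=1$, so $s=-Q_jh-\eta\varphi(s)Q_jg$ and

$$\delta_j(b_\eta)=C_jh+\eta\varphi(s)C_jg.$$

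Therefore $\{\delta_j(b_\eta)-\delta_j(b_0)\}/\eta\to\varphi(-Q_jh)C_jg$ uniformly as $\eta\to0$. Combine the two choices of $\varphi$. □

The next lemma is the central step.

**Lemma A.3.** *Fix $f$. Suppose (1) holds for infinitely many $n$ under each global null with covariate law $f\nu$. Then for all $d\in[m]$ and all $\Phi,g_1,\dots,g_d$,*

$$\mathbb E\Big[\Phi(K,W_1,\dots,W_d)\prod_{j\le d}C_jg_j\,;\ [d]\subset S\Big]=0. \tag{9}$$

*Proof.* For $1\le d\le k\le m$, put

$$M_{k,d}(b_1,\dots,b_d)=\mathbb E\Big[\prod_{j\le d}\delta_j(b_j)\,;\ [d]\subset S,\ K=k\Big].$$

We prove $M_{k,d}\equiv0$ by upward induction on $d$ and, for fixed $d$, downward induction on $k$.

Use the global null (7) with $a_r=\alpha r/k$, $r\in[d]$. Given $\mathbf X$, the oracle p-values are independent. By (8), the law of the cell of $p_j^*$ is that of a uniform variable plus $\sum_r\varepsilon_r\delta_j(b_r)\Delta_r$. Here $\Delta_r$ puts mass $+1$ on the cell ending at $a_r$ and mass $-1$ on the next cell.

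The probability $\Psi(\varepsilon)$ of no rejection is therefore a polynomial in $\varepsilon$. By symmetry, the coefficients of degree $d'\ge1$ contributed by $\{K=k'\}$ are linear combinations of values of $M_{k',d'}$. They are zero when $d'>k'$.

Identity (5) gives $\Psi(0)=1-\alpha\Pr(S\neq\emptyset)$. By Lemma A.1 and continuity, $\Psi\ge\Psi(0)$ on a neighborhood of zero. The terms of degrees $1,\dots,d-1$ vanish by induction. Hence the homogeneous part $\Psi_d$ of degree $d$ is nonnegative on all of $\mathbb R^d$.

We claim that $\Psi_d$ is affine in $\varepsilon_1$.

- The event $\{K>k\}$ contributes nothing to $\Psi_d$, by induction.
- On $\{K<k\}$, the point $a_1=\alpha/k$ is not a BH threshold. This event contributes no dependence on $\varepsilon_1$.
- On $\{K=k\}$, a factor $\varepsilon_1^2$ requires $k\ge2$ and two p-values in cells adjacent to $a_1$. Both are then at most $2\alpha/k$, so BH rejects whichever of these cells they occupy. All such terms vanish.

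A nonnegative function that is affine in $\varepsilon_1\in\mathbb R$ does not depend on $\varepsilon_1$. So the coefficient of $\varepsilon_1\cdots\varepsilon_d$ is zero.

This coefficient comes only from $\{K=k\}$. To compute it, give $d$ distinct selected units the signed laws $\Delta_1,\dots,\Delta_d$, and make the other $k-d$ uniform. If the $r$-th of these units lies in its left cell, then the first $r$ are all at most $a_r$, and BH rejects. Thus only the configuration with all $d$ units in their right cells contributes.

Let $c$ be the probability of no rejection in this configuration. If the other $k-d$ p-values exceed $\alpha$, then for each $r\le k$ at most $r-1$ p-values are at most $\alpha r/k$. Hence $c\ge(1-\alpha)^{k-d}>0$. The coefficient equals

$$(-1)^d\,c\,\frac{m!}{(m-d)!}\,M_{k,d}(b_1,\dots,b_d),$$

which completes the induction.

By Lemma A.2(b), each $\delta_j(b_j)$ in $M_{k,d}$ may be replaced by $\exp(\mathrm iQ_jh_j)C_jg_j$. Fourier uniqueness and summation over $k$ give (9). □

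**Lemma A.4.** *Fix $f$ and let $m\ge2$. Suppose (1) holds for infinitely many $n$ under each law with covariate law $f\nu$. Then for all $\Phi,g_1,g_2$,*

$$\mathbb E\big[\Phi(K,W_1,W_2)\,(C_1g_1)\,g_2(X_2)\,;\ \{1,2\}\subset S\big]=0. \tag{10}$$

*Proof.* Fix $2\le k\le m$, a profile $b$, a function $h$ and a Borel set $B$. Fix also a number $c$ with $\Pr(2\in S,\,Q_2h=c)=0$. Put $t=c$ on $B$ and $t=\|h\|_\infty+1$ off $B$.

Independently of its covariate, give each unit one of three types, with positive probabilities $\theta_0,\theta_1,\theta_2$.

- A *null* unit has the score law (7) with two perturbations. The first has profile $b$ and size $\varepsilon$ at $u=\alpha(k-1)/k$. The second has the profile $\chi(s)h(x)$ from Lemma A.2(b) and size $\varepsilon'>0$ at $\alpha$.
- A *sure* unit is non-null with $V=-1$, so its oracle p-value is zero.
- A *probe* is non-null with $V=\alpha-\varepsilon't(X)$.

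For small $\varepsilon'$, the oracle p-value of a selected probe $l$ lies in a cell adjacent to $\alpha$ and almost surely avoids $\mathcal G$. By Lemma A.2(a), it exceeds $\alpha$ exactly when $Q_lh>t(X_l)$. Its cell does not depend on $(\varepsilon,\varepsilon')$. Hence $\mathrm{FDR}^*$ is a polynomial in $(\varepsilon,\varepsilon')$.

Let $\varepsilon'\downarrow0$. By (5) and (8), the limit is

$$\alpha\theta_0\Pr(S\ne\emptyset)+\varepsilon\Lambda(\theta)+O(\varepsilon^2),$$

where

$$\Lambda(\theta)=\sum_j\mathbb E\left[\frac{\delta_j(b)}{R_j}\,;\ j\in S\cap\mathcal U_0,\ \frac{R_j}{K}=\frac{k-1}{k}\right].$$

In $\Lambda$, null p-values are independent uniform variables, and non-null p-values occupy the cells just described. Since (6) holds for both signs of $\varepsilon$, we have $\Lambda(\theta)=0$.

Expanding over type assignments shows that $\Lambda$ is a homogeneous polynomial of degree $m$ in $\theta$. It vanishes on the open simplex, so all its coefficients vanish.

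Consider the coefficient of $\theta_0\theta_2\theta_1^{m-2}$. Here $j$ is the only null and there is one probe $l$. We have $R_j=K-1$ if $l$ is selected with $p_l^*>\alpha$, and $R_j=K$ otherwise. So $R_j/K=(k-1)/k$ exactly when the first case occurs and $K=k$. By symmetry,

$$\mathbb E\big[\delta_1(b)\,\mathbb 1_B(X_2)\,\mathbb 1\{Q_2h>c\}\,;\ \{1,2\}\subset S,\ K=k\big]=0.$$

This holds for all but countably many $c$, hence for all $c$ by right continuity. We may therefore replace $\mathbb 1\{Q_2h>c\}$ by $\exp(\mathrm iQ_2h)$, and $\mathbb 1_B$ by $g_2$. Lemma A.2(b), Fourier uniqueness and summation over $k$ give (10). □

The last lemma removes the expectations. It uses the polarization argument behind the completeness of order statistics [12].

**Lemma A.5.** *Let $1\le d\le e\le m$ and $L=(K,W_1,\dots,W_e)$. Suppose that for all admissible $f$ and all $\Phi,g_1,\dots,g_e$,*

$$\mathbb E\Big[\Phi(L)\prod_{j\le d}C_jg_j\prod_{d<j\le e}g_j(X_j)\,;\ [e]\subset S\Big]=0.$$

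*For $\mathbf z\in\mathcal X^d$, define*

$$\Gamma_\Phi(\mathbf x,\mathbf z)=\Phi(L(\mathbf x))\,\mathbb 1\{[e]\subset S(\mathbf x)\}\prod_{j\le d}W_j(z_j;\mathbf x),$$

*and let $\sigma_T$ exchange $x_j$ with $z_j$ for all $j\in T$. Then*

$$\sum_{T\subset[d]}(-1)^{|T|}\,\Gamma_\Phi\circ\sigma_T=0\qquad\nu^{m+d}\text{-almost everywhere}. \tag{11}$$

*Moreover, for almost every $(\mathbf x,\mathbf z)$ with $[e]\subset S(\mathbf x)$ and $z_j\in A_j(\mathbf x)$ for all $j\le d$, there is a nonempty $T\subset[d]$ with $L(\mathbf x^{T\leftarrow\mathbf z})=L(\mathbf x)$.*

*Proof.* Write $\langle g\rangle_j=\int W_jgf\,d\nu$, which is a bounded function of $W_j$. For any $g_j,g_j'$,

$$g_j(X_j)\langle g_j'\rangle_j-g_j'(X_j)\langle g_j\rangle_j=\langle g_j'\rangle_j\,C_jg_j-\langle g_j\rangle_j\,C_jg_j'.$$

The hypothesis therefore remains true with each $C_jg_j$ replaced by the left side.

Let $D$ be the sum in (11), which is integrable. Write the resulting expectation as an integral, and change variables by $\sigma_T$ in each term. Absorbing $f$ into the arbitrary functions $g_j,g_j'$ gives

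$$\int D(\mathbf x,\mathbf z)\prod_{j\le e}g_j(x_j)\prod_{j\le d}g_j'(z_j)\prod_{l>e}f(x_l)\,d\nu^{m+d}=0.$$

By homogeneity, $f$ need not integrate to one.

If $e<m$, substitute $f=\sum_{l>e}\lambda_lf_l$, with $\lambda_l>0$ and $f_l$ admissible, and extract the coefficient of $\prod_l\lambda_l$. Since $D$ is symmetric in $x_{e+1},\dots,x_m$, this replaces $\prod_lf(x_l)$ by $\prod_lf_l(x_l)$. Admissible densities span the bounded functions. Thus $D$ integrates to zero against all bounded product functions, which proves (11).

Now let $\Phi$ range over the indicators of a countable base of open sets for the values of $L$. Outside one null set, (11) holds for all of them. If the last assertion failed at such a point, some basic set would contain $L(\mathbf x)$ and none of the values $L(\mathbf x^{T\leftarrow\mathbf z})$ with $T\ne\emptyset$. The sum (11) would then have exactly one nonzero term, a contradiction. □

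### A.3 Proof of Theorem 3.3

Take $\nu=P_X$ and $f=1$. For bounded measurable $\gamma_j(W,x)$, put

$$\tilde\gamma_j=\gamma_j(W_j,X_j)-\int\gamma_j(W_j,x)\,Q_j(dx).$$

Lemma A.3 gives $\mathbb E[\prod_{j\le d}\tilde\gamma_j;\,[d]\subset S,\,K=k]=0$ whenever each $\gamma_j$ has the form $\Phi_j(W)g_j(x)$. The monotone class theorem, applied to one $j$ at a time, extends this to all $\gamma_j$. By symmetry among the remaining indices, $\mathbb E[\prod_{j\in J}\tilde\gamma_j;\,S=S_0]=0$ for every set $S_0$ and every nonempty $J\subset S_0$.

Fix $t_j\in[0,1]$. Choose $\gamma_j(W,x)$ to be the probability that $\int F(V\mid z)W(z)\nu(dz)\le t_j$ when $V\sim F(\cdot\mid x)$. By the probability integral transform, its $Q_j$-average at $W=W_j$ is $t_j$. Conditional independence given $\mathbf X$ now yields

$$\Pr(p_j^*\le t_j\text{ for all }j\in S_0,\ S=S_0)=\mathbb E\Big[\prod_{j\in S_0}(t_j+\tilde\gamma_j);\,S=S_0\Big]=\Pr(S=S_0)\prod_{j\in S_0}t_j.\qquad\square$$

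### A.4 Proof of Theorem 3.4

Under the hypothesis of (a), Lemma A.3 allows us to apply Lemma A.5 with $d=e$. By symmetry, any set of indices may play the role of $[d]$.

**(a2)** The case $d=1$ says that moving $x_j$ within $A_j$ preserves $K$ and $W_j$ almost everywhere. This gives (a2).

**(a1)** Suppress the coordinates other than $x_j=x$, and write $W(z\mid x)=W_j(z;\mathbf x)$. Equation (11) with $d=1$ and $\Phi\equiv1$ gives $W(z\mid x)=W(x\mid z)$ almost everywhere. For almost every $(x,z,z')$ with $W(z\mid x)>0$ and $W(z'\mid x)>0$, this symmetry and the preservation of $W_j$ give

$$W(z'\mid x)=W(z'\mid z)=W(z\mid z')=W(z\mid x).$$

**(a3)** Use induction on $|J|$, the empty case being trivial. Lemma A.5 provides a nonempty $T\subset J$ such that $\mathbf x'=\mathbf x^{T\leftarrow\mathbf z}$ has the same $K$ and the same $(W_j)_{j\in J}$ as $\mathbf x$. The coordinates $z_j$ with $j\in J\setminus T$ do not enter $\mathbf x'$. By Fubini's theorem, they still lie in $A_j(\mathbf x')$ outside a null set.

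Now apply the induction hypothesis to $\mathbf x'$ and $J\setminus T$. The exceptional sets remain null, because there are finitely many $T$ and each $\sigma_T$ preserves the product measure.

**(b)** For $m=1$, this is (a2). Otherwise, apply Lemmas A.4 and A.5 with $(d,e)=(1,2)$ to each ordered pair $(j,l)$. Moving $x_j$ within $A_j$ preserves $W_l$ for every other selected $l$. It also preserves $W_j$ and $K$ by part (a). All selected units thus remain selected with the same regions. Since $K$ is unchanged, no further unit is selected. □

### A.5 Proof of Theorem 3.2

**(i) ⇒ (ii).** We follow [13, 19]. Fix $j$. Condition on the other test units and on the unordered pool formed by unit $j$ and the labeled units. Each of the $n+1$ pooled units is equally likely to occupy test position $j$.

Consider a null pooled unit that is selected when placed in position $j$. Associate with it the set $B$ of null pooled units whose covariates lie in the resulting region $A_j$. By stability, these sets partition the null pooled units that would be selected.

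Condition further on position $j$ being occupied by a member of $B$. The occupant is uniform on $B$, while $S$, $K$ and all regions are fixed. Let $F_B$ be the empirical distribution function of the scores in $B$. Then $p_j=F_B(V_j)$, which is superuniform.

For selected $l\ne j$, put $\tilde p_l=F_B(V_l)$ if $A_l=A_j$, and $\tilde p_l=p_l$ if the two regions are disjoint. Put $\tilde p_j=0$. These values do not depend on the occupant, so neither does their BH rejection count $\tilde R\ge1$.

If $l\neq j$ and $\tilde p_l\ne p_l$, then $A_l=A_j$ and $V_l<V_j$, whence $\tilde p_l<p_l\le p_j$. When $j$ is rejected, only rejected p-values have been lowered, so $R=\tilde R$. The conditional contribution of $j$ to the FDR is therefore at most

$$\Pr(p_j\le\alpha\tilde R/K)/\tilde R\le\alpha/K.$$

Averaging and summing over $j$ gives (1).

**(ii) ⇒ (iii)** is immediate.

**(iii) ⇒ (i).** Given $\mathbf x$, $z$ and $z'$, let $\nu$ be uniform on the set $\{x_1,\dots,x_m,z,z'\}$. The conclusions of Theorem 3.4 then hold at every configuration drawn from this set. Since $w_j(x_j;\mathbf x)=1$ for selected $j$, part (a1) gives $w_j(z;\mathbf x)\in\{0,1\}$. If $z\in A_j(\mathbf x)$, part (b) shows that replacing $x_j$ by $z$ preserves $S$ and the membership of $z'$ in every region. As the points were arbitrary, (i) follows.

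**A single calibration size.** A picking scheme that violates Definition 3.1 already does so when restricted to some set of at most $m+2$ covariate values. Up to relabeling, there are finitely many picking schemes on such sets. By (iii) ⇒ (i), each unstable one violates (1) at level $\alpha$, under some law, for all $n$ beyond some finite bound. Take $n_0(m,\alpha)$ larger than all these bounds. □

### A.6 Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, condition (4) makes SCPV a stable stratification. Conversely, apply (a2) with $\nu$ uniform on $\{x_1,\dots,x_m,z,z'\}$. Since $A_j=A$ for selected $j$, and $z'$ is arbitrary, this gives (4).

For Corollary 3.6, let $-\gamma_r$ be the value of $\tau$ on the sample with $r$ entries equal to $-1$ and the rest equal to $0$. Suppose $0<\gamma_r<1$. The entries at $-1$ are then selected, and (4) would let us move them one at a time to $-2$ without changing $\tau$. Scale equivariance instead gives the value $-2\gamma_r$. This proves the first statement, because every two-valued sample is an increasing affine image of one of these samples.

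Now let $\tau$ be nondecreasing and satisfy (4). Then $0=\gamma_0\le\dots\le\gamma_m=1$, so $\gamma_{r-1}=0$ and $\gamma_r=1$ for some $r$. Take any sorted sample.

Raising its first $r$ entries to $x_{(r)}$ and the others to $x_{(m)}+1$ gives threshold $x_{(r)}$. Lowering its first $r-1$ entries to $x_{(1)}-1$ and the others to $x_{(r)}$ also gives threshold $x_{(r)}$. Monotonicity yields $\tau(\mathbf x)=x_{(r)}$.

Conversely, moving an entry within $(-\infty,x_{(r)})$ leaves $x_{(r)}$ unchanged. □

### A.7 Proof of Proposition 4.1

Under the global null, the FDR is the probability of any rejection.

**(a)** Let $U\sim\mathrm{Unif}[0,1]$, $X=-e^{-\beta U}$ and $V=-U$, with $\beta>0$. Let $r$ be the first index with $c_r>0$. Almost surely $X_{(r)}<\tau\le c_rX_{(r)}$. Writing $\tau=-e^{-\beta u}$, we obtain $u\le1$ and

$$U_{(r)}<u\le U_{(r)}+\beta^{-1}\log(1/c_r).$$

The unit of rank $r$ is selected, and its p-value converges to $(u-U_{(r)})/u$ as $n\to\infty$. This limit is below $\alpha/m$ with probability tending to one as $\beta\to\infty$.

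**(b)** Fix $c,\lambda>0$. Let $X=V=-E-cmB$, with independent $E\sim\mathrm{Exp}(1)$ and $B\sim\mathrm{Bernoulli}(\lambda/m)$. Let $N$ and $N'$ count the test and labeled units with $B=1$. They converge in law to independent Poisson variables with mean $\lambda$.

Condition on fixed values $N\ge1$ and $N'$. In probability, the test mean tends to $-1-cN$, so $K/m\to e^{-1-cN}$. A test unit $j$ with $B_j=1$ is selected with probability tending to one, and the mean of the other test units tends to $-1-c(N-1)$. Its adaptive calibration set therefore has size $m\,e^{-1-c(N-1)}(1+o_P(1))$.

With probability tending to one, at most $N'$ labeled scores are below $V_j$. Hence $Kp_j\le(1+N')e^{-c}+o_P(1)$, and

$$\liminf_{m\to\infty}\mathrm{FDR}\ge(1-e^{-\lambda})\Pr\{1+\mathrm{Poisson}(\lambda)<\alpha e^c\}.$$

Let $c\to\infty$ and then $\lambda\to\infty$.

For conditional calibration, take $X=V=U-mB$, with independent $U\sim\mathrm{Unif}[0,1]$ and $B\sim\mathrm{Bernoulli}(1/m)$. With probability tending to $1/e$, exactly one test unit has $B=1$. The mean is then negative, and this unit alone is selected. The mean of the others tends to $1/2$, so its adaptive p-value is $O_P(1/m)$. When $K=1$, conditional calibration does no pruning and rejects whenever the p-value is at most $\alpha$. □

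### A.8 Proof of Theorem 4.2

Under $\mathcal P(\nu)$, the selected set is almost surely nonempty. Thus Theorem 3.4(a) applies. Let $x^-$ be the largest entry below $\bar x$, and let $x^+$ be the smallest entry at or above $\bar x$.

**Step 1: the regions are small.** We show that for almost every $\mathbf x$,

$$\sum_{j\in S}\nu(A_j)\le1+m(x^+-x^-). \tag{12}$$

Let $J$ consist of the selected $j$ for which $A_j^+=A_j\cap(x_j,1]$ has positive measure. Move each such $x_j$ to a point $z_j\in A_j^+$. The following holds for almost every choice of these points.

By (a2), $z_j$ is below the mean obtained after moving $j$ alone. It is therefore below the mean obtained after all the upward moves. So every unit of $S$ stays selected, and by (a3) no further unit is selected. The new mean is thus at most $x^+$, that is, $\sum_{j\in J}(z_j-x_j)\le m(x^+-\bar x)$. Taking essential suprema gives

$$\sum_{j\in S}\nu(A_j^+)\le m(x^+-\bar x).$$

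Next, start again from $\mathbf x$ and hold fixed the unit $j_0$ located at $x^-$. Move each other selected unit within $A_j^-=A_j\cap[0,x_j)$, whenever this set has positive measure. The mean does not increase, so unselected units stay unselected. By (a3), $j_0$ stays selected, and the new mean exceeds $x^-$. Hence

$$\sum_{j\in S\setminus\{j_0\}}\nu(A_j^-)\le m(\bar x-x^-).$$

Adding the two bounds and $\nu(A_{j_0}^-)\le1$ proves (12).

**Step 2: the gap at the mean is small.** Fix $t\in(0,1)$. On the set $\{\bar x-x^->t\}$, subtract $t$ from every entry that is at least $\bar x$. The result $\mathbf y$ lies in $[0,1-t]^m$. The shifted entries are exactly those with $y_j\ge\bar x-t$, so $s=\bar x$ solves

$$s=\bar y+\frac tm\,|\{j:y_j\ge s-t\}|.$$

The right side is nonincreasing in $s$, so the solution is unique. Thus $\mathbf y$ determines $\bar x$, and then $\mathbf x$.

The map is injective and is a translation on each of finitely many pieces, so it preserves volume. For $X\sim\nu$, this gives $\Pr(\bar X-X^->t)\le(1-t)^m$. Reflection gives the same bound for $X^+-\bar X$. Therefore $\mathbb E[X^+-X^-]\le2/(m+1)$, and (12) yields $\mathbb E\sum_{j\in S}\nu(A_j)\le3$.

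**Step 3: counting calibration points.** Let $N_j$ be the number of labeled units with covariate in $A_j$. Then $\mathbb E\sum_{j\in S}N_j\le3n$.

If BH makes $R\ge1$ rejections, each rejected unit satisfies $1/(1+N_j)\le p_j\le\alpha R/K$. Summing the resulting bounds $N_j\ge K/(\alpha R)-1$ over the rejected units gives

$$\sum_{j\in S}N_j\ge\frac K\alpha-R\ge\frac{1-\alpha}{\alpha}K.$$

By Markov's inequality,

$$\Pr(R\ge1,\ K\ge m/3)\le\frac{9\alpha n}{(1-\alpha)m}.$$

Finally, $K<m/3$ implies that $\bar X<5/12$, or that fewer than $m/3$ entries lie below $5/12$. By Hoeffding's inequality, each of these events has probability at most $e^{-m/72}$. □
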